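# Constant Factor Approximation for Spanning Terminals in Regular Matroids

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Space Cover problem we are given weighted vectors and a set of terminal vectors, and we want a minimum weight set of the weighted vectors that spans all terminals. If all these vectors, terminals included, form a graphic matroid, the problem is Steiner Forest. If they form a cographic matroid, it is Subset Feedback Edge Set, which contains Multiway Cut. Both cases have 2-approximations, but for different reasons.

We give a deterministic polynomial-time 3-approximation whenever the vectors and terminals form a regular matroid. Equivalently, for a totally unimodular matrix $[A\mid B]$, we approximate the minimum weight set of columns of $A$ that spans every column of $B$.

The method extends to binary instances given with a tree decomposition into bounded-rank perturbations of graphic and cographic matroids, glued along subspaces of bounded dimension. For these we obtain a constant factor from an exact oracle for one terminal. If the cographic pieces are unperturbed, a randomized algorithm replaces the oracle.

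## 1 Introduction

Chekuri and Madan [4] studied subset feedback problems through new LP relaxations. After standard reductions, the edge version takes the following form.

**Subset Feedback Edge Set (Subset-FES):** We are given an edge-weighted undirected graph with a set $T$ of undeletable edges. We must delete a minimum weight set of other edges so that no edge of $T$ lies on a cycle.

A set $F$ is feasible exactly when every $t\in T$ belongs to a cut contained in $F\cup\{t\}$. Replace the word "cut" by "cycle", and the condition says that $F$ connects the two ends of every $t\in T$. This is Steiner Forest. The two problems are thus the cographic and graphic cases of one problem, studied by Fomin, Golovach, Lokshtanov and Saurabh [8].

**Space Cover:** We are given a finite set $E$ of *elements*, each with a vector over $\mathrm{GF}(2)$ and a weight $w(e)\ge 0$, and a set $T$ of *terminal* vectors. We must find a minimum weight set $F\subseteq E$ whose vectors span $T$.

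An instance is *regular* if the element vectors and the terminals together form a regular matroid, that is, one representable by a totally unimodular matrix. Regular matroids are the classical common setting for paths and cuts. With one terminal, Space Cover on regular matroids is polynomial-time solvable and includes both shortest path and minimum $s$-$t$ cut. With many terminals it is fixed-parameter tractable [8]. We know of no earlier constant factor approximation.

Steiner Forest has a 2-approximation based on its natural covering LP [1, 12]. On cographic instances the same LP has an $\Omega(\log n)$ integrality gap, and the 2-approximation for Subset-FES uses minimum cuts instead [7]. Our main result covers the whole class.

**Theorem 1.1.** *There is a deterministic polynomial-time 3-approximation for regular instances of* Space Cover.

Our second result concerns a wider family. A *rank-$r$ perturbation* of a binary matrix is obtained by adding a matrix of rank at most $r$. Decompositions, pieces and interfaces are defined in Definition 2.1.

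**Theorem 1.2.** *Fix $k\ge1$ and $r\ge0$. Suppose an instance is given with a decomposition whose interfaces have dimension at most $k$, and each piece is given as a rank-$r$ perturbation of a graphic or cographic matroid.*

*(a) Given an oracle that solves one-terminal instances on the pieces exactly, there is a polynomial-time $k(4k+10r+5)$-approximation.*

*(b) If every piece is cographic or a rank-$r$ perturbation of a graphic matroid, then a randomized polynomial-time algorithm, with no oracle, achieves twice this ratio with high probability.*

### 1.1 The idea for the algorithm

By Seymour's theorem [16], a regular matroid is a tree of graphic, cographic and constant-size pieces. Adjacent pieces meet in a subspace of dimension at most two, which we call their interface. This suggests dynamic programming. However, the table of a piece can only be approximated, and its entries become the weights in the next piece. The error then multiplies along the tree.

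We instead eliminate a leaf in a way that makes the errors add. First we pretend that its interface is free and solve the leaf approximately. This yields a lower bound $D$ on what *every* solution pays in the leaf. Once we buy our approximate solution, the terminals of the leaf are equivalent to vectors of the interface, so we hand them to the parent.

The leaf can also supply interface vectors to the parent. We price these so that the optimum drops by at least $D$, while undoing the reduction costs at most $3D$. The prices are passed on with factor one, because the cost of spanning a single vector can be computed exactly.

One difficulty remains. The cost of spanning a two-dimensional interface cannot be computed exactly, since this includes the NP-hard three-terminal Multiway Cut problem [5]. We therefore keep two cost functions. If the three nonzero interface vectors have prices $d_1,d_2,d_3$, the algorithm pays for each vector it uses, whereas the optimum may have all three for $(d_1+d_2+d_3)/2$. The lower bounds in both graphic and cographic pieces survive this discount, and the discount does not compound.

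### 1.2 Other Related Work

Replacing one side of a 2-sum or 3-sum by weights on the shared elements is a known technique for exact optimization; see Grötschel and Truemper [13]. Dinitz and Kortsarz [6] used Seymour's theorem to extend constant factor guarantees for the matroid secretary problem to regular matroids.

Our accounting is in the spirit of local ratio [3]. In graphic pieces we use the moat growing and degree count of Goemans and Williamson [12]. In cographic pieces we build a greedy basis of cuts, in the manner of minimum cycle basis algorithms. Its analysis refines the double counting used for Multiway Cut [5] and Subset-FES [7]. For Steiner Forest itself, the factor 2 has recently been improved [2].

Geelen, Gerards and Whittle [10] announced that the highly connected members of any proper minor-closed class of binary matroids are bounded-rank perturbations of graphic or cographic matroids. This motivates Theorem 1.2, but we do not use their theorem or claim that the decomposition can be found. Girth in perturbed matroids was studied in [11], and the parameterized complexity of Space Cover on them in [9].

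### 1.3 Organization

Section 2 proves Theorem 1.1, and Section 3 adapts the argument to prove Theorem 1.2. Section A derives the form of Seymour's theorem that we need.

## 2 Constant factor approximation for regular instances

We write $\langle F\rangle$ for the span of $F$, and identify an element with its vector when taking sums and spans. Several elements may have the same vector. We discard zero vectors and assume that $T\subseteq\langle E\rangle$.

**Definition 2.1.** A *decomposition* of an instance is a tree with a finite set $R_X$ of nonzero vectors, called a *piece*, at each node $X$, such that:

- Every element vector and every terminal belongs to some piece.
- For each tree edge $XY$, let $I$ be the intersection of the span of the pieces on one side with the span of the pieces on the other. Then $I\setminus\{0\}\subseteq R_X\cap R_Y$. We call $I$ the *interface* of $XY$.

A piece is *graphic* if it is the edge set of a graph whose Eulerian edge sets (those with all degrees even) are exactly the subsets with sum zero. It is *cographic* if the same holds with the cuts $\delta(S)$ in place of the Eulerian edge sets.

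**Lemma 2.2.** *For a regular instance, one can compute in polynomial time a decomposition in which every interface has dimension at most two and every piece has one of the following types.*

1. *It is graphic.*
2. *It is cographic, its graph has no loops, and the incident tree edges with two-dimensional interfaces correspond to distinct vertices $v$, each with $\delta(v)=I\setminus\{0\}$.*
3. *It has at most ten vectors, and all its interfaces have dimension at most one.*

The proof is in Section A. Assign each element and each terminal to one node whose piece contains it, and let $E_X$ and $T_X$ be those assigned to $X$.

For every $X$ and every vector of $R_X$, add to $E_X$ an element with that vector and weight $3w(E)+1$. A 3-approximate solution never uses these elements. They ensure that each vector of a piece can be spanned within that piece.

### 2.1 Relaxed cost and summaries

A *price function* on an interface $I$ is a function $d\ge0$ with $d(0)=0$ and $d(i+i')\le d(i)+d(i')$. For a subspace $C\subseteq I$ define

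$$
\hat d(C)=\begin{cases}0&\text{if } C=\{0\},\\ d(i)&\text{if } C=\{0,i\},\\ \tfrac12\sum_{i\in C}d(i)&\text{if }\dim C=2.\end{cases}
$$

The algorithm replaces a leaf by new elements, one of weight $d(i)$ for each nonzero $i\in I$. When $\dim I=2$, we call the three new elements a *virtual triangle*.

The *relaxed cost* $\hat w(F)$ is defined like $w(F)$, with one exception. A virtual triangle with at least two elements in $F$ contributes half the total weight of its three elements. Let $\mathrm{opt}$ denote the minimum relaxed cost of a feasible set. The input has no virtual triangles, so for the input this is the true optimum.

**Definition 2.3.** Let $X$ be a leaf with interface $I$, where $I=\{0\}$ if $X$ is the only node. A *$\rho$-summary* of $X$ consists of a number $D\ge0$, a subspace $W$ with $T_X\subseteq W+I$, and a price function $d$ on $I$, with the following properties.

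**(S1)** Every $F\subseteq E_X$ with $T_X\subseteq\langle F\rangle+I$ satisfies
$$\hat w(F)\ \ge\ D+\hat d\big((\langle F\rangle+W)\cap I\big).$$

**(S2)** For every linearly independent $J\subseteq I$, we can compute in polynomial time a set $B_J\subseteq E_X$ that spans $W\cup J$ and satisfies
$$w(B_J)\ \le\ \rho D+\sum_{i\in J}d(i).$$

### 2.2 Algorithm and analysis

**Algorithm 1: Cover**

1. Choose a leaf $X$ with interface $I$, and compute a summary $(D,W,d)$.
2. If $X$ is the only node, return $B_\emptyset$.
3. Form the *reduced instance*. Delete $X$, $E_X$ and $T_X$. Give the neighbor of $X$ a new element of weight $d(i)$ for each nonzero $i\in I$. Also give it, as terminals, the nonzero vectors of $T'=(\langle T_X\rangle+W)\cap I$.
4. Solve the reduced instance recursively, obtaining $F'$.
5. Let $J$ be a maximal independent subset of the new elements in $F'$. Remove all new elements from $F'$, add $B_J$, and return the result.

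Deleting a leaf does not change the remaining interfaces. The virtual triangles at a node come from distinct tree edges. Hence, in a piece of type 2 they sit at distinct vertices, and a piece of type 3 has none.

Most of the work goes into the next lemma, which we prove in Sections 2.3 and 2.4.

**Lemma 2.4.** *In Step 1, a 3-summary can be computed in polynomial time. If $\dim I\le1$, it is a 2-summary.*

The reduction itself is straightforward to analyze.

**Lemma 2.5.** *Suppose Step 1 computes a $\rho$-summary. Then the reduced instance has $\mathrm{opt}'\le\mathrm{opt}-D$. If $F'$ is feasible for the reduced instance, then Step 5 returns a feasible set of weight at most $w(F')+\rho D$.*

*Proof:* Write a set attaining $\mathrm{opt}$ as $F\cup F_0$, where $F$ is its part in $E_X$. Put
$$P=\langle F_0\rangle\cap I,\qquad C=(\langle F\rangle+W)\cap I.$$
Every terminal has the form $t=f+f_0$ with $f\in\langle F\rangle$ and $f_0\in\langle F_0\rangle$.

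If $t\in T_X$, then $f_0=t+f$ is spanned on both sides of the tree edge, so $f_0\in P$. Thus $T_X\subseteq\langle F\rangle+P$. In particular (S1) applies to $F$, and
$$T'\subseteq(\langle F\rangle+W+P)\cap I=C+P.$$
If $t$ is assigned to another node, the same reasoning gives $f\in I$, so $f\in C$.

Therefore $F_0$, together with new elements forming a basis of $C$, is feasible for the reduced instance. By (S1), its relaxed cost is $\hat w(F_0)+\hat d(C)\le\mathrm{opt}-D$.

The set returned in Step 5 spans $\langle F'\rangle$ and $W$. Each $t\in T_X$ equals $u+i$ for some $u\in W$ and $i\in I$, and then $i\in T'\subseteq\langle F'\rangle$. So the set is feasible. The weight bound follows from (S2). □

**Proof of Theorem 1.1:** We show by induction on the number of nodes that the output has weight at most $3\,\mathrm{opt}$. With one node, $T_X\subseteq W$, so $B_\emptyset$ is feasible, and $w(B_\emptyset)\le 3D\le3\,\mathrm{opt}$. Otherwise Lemma 2.5 bounds the weight by $3\,\mathrm{opt}'+3D\le3\,\mathrm{opt}$.

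The constructions below use only comparisons, additions, subtractions and polynomially many halvings. No price exceeds the weight of the added heavy elements. So all numbers have polynomial size. □

**Remark 2.6.** If every interface has dimension at most one, the same proof gives ratio 2.

### 2.3 Graphic pieces

**Lemma 2.7.** *Lemma 2.4 holds for pieces of type 1.*

*Proof:* View $E_X$ as the edges of a multigraph and each terminal as a pair of vertices. The nonzero vectors of $I$ form nothing, one edge, or a triangle. Call their ends the *boundary vertices*. There are at most $\dim I+1$ of them.

*Construction.* We maintain a forest $K$, initially empty, whose components we call *clusters*. A cluster is *active* if it separates the two ends of some terminal and contains no boundary vertex. Each cluster $S$ has a value $y_S$, initially zero. The reduced weight of an element is
$$w'(e)=w(e)-\sum_{S:\,e\in\delta(S)}y_S,$$
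where the sum includes earlier clusters.

Raise $y_S$ at unit rate on all active clusters. When an element leaving an active cluster reaches reduced weight zero, add it to $K$. Stop when no cluster is active. Throughout, $w'\ge0$ and each cluster contains at most one boundary vertex.

Now define *demand pairs*. If the ends of a terminal $st$ lie in one final cluster, then $(s,t)$ is a demand pair. Otherwise the final clusters of $s$ and $t$ contain boundary vertices $\beta_s$ and $\beta_t$, and the demand pairs are $(s,\beta_s)$ and $(t,\beta_t)$.

Let $W$ be spanned by the sums of the paths in $K$ that join demand pairs. Then $T_X\subseteq W+I$. Let $D=\sum_Sy_S$. For nonzero $i\in I$, let $d(i)$ be the $w'$-distance between the ends of $i$.

*Proof of (S1).* Suppose $T_X\subseteq\langle F\rangle+I$. Define $\hat w'$ from $w'$ by the formula that defines $\hat w$ from $w$.

A cluster with $y_S>0$ is crossed by a terminal and by no interface edge, so $F$ crosses it. Every cut contains zero or two edges of a triangle. Hence half the total weight of a virtual triangle decreases by exactly $y_S$ for each $S$ that splits it. It follows that
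$$\hat w(F)\ge D+\hat w'(F).$$

It remains to show that $\hat w'(F)\ge\hat d(C)$ for $C=(\langle F\rangle+W)\cap I$. We may assume $C\neq\{0\}$. Let $(i_1,i_2,i_3)$ be $(i,i,0)$ if $C=\{0,i\}$, and the three nonzero vectors of $C$ otherwise. In both cases $\sum_jd(i_j)=2\hat d(C)$.

Choose $Q_1,Q_2\subseteq F\cup K$ with sums $i_1,i_2$, and let $Q_3=Q_1\triangle Q_2$. Each element lies in at most two of these sets, and elements of $K$ have reduced weight zero.

Consider a virtual triangle $Z$ with $|F\cap Z|\ge2$. The sums of the three sets $Q_j\cap Z$ add up to zero, which leaves three cases.

- All three sums are zero. Remove $Z$ from every $Q_j$.
- Two sums are equal and nonzero, and the third is zero. The nonzero sum is represented by one element of $Z$ and also by the other two. Use the cheaper representation twice, and the empty set for the third.
- The sums are the three vectors of $Z$. Use each element once.

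These replacements preserve the sum of each $Q_j$, and afterwards $Z$ contributes at most $w'(Z)$ to $\sum_j w'(Q_j)$. After treating every such $Z$,
$$2\hat d(C)\le\sum_jw'(Q_j)\le2\hat w'(F).$$

*Proof of (S2).* For each $i\in J$, take a $w'$-shortest path between the ends of $i$. Extend $K$ to a maximal forest using edges of these paths. Let $B_J$ be the union of the paths in this forest that join the demand pairs and the pairs in $J$. Then $B_J$ spans $W\cup J$, and
$$w(B_J)\le\sum_{i\in J}d(i)+\sum_Sy_S\,|B_J\cap\delta(S)|.$$

Fix a moment with $a\ge1$ active clusters, and contract all current clusters. Each cluster is a subtree of $K$, so the edges of $B_J$ between clusters form a forest.

An inactive cluster with no boundary vertex separates no terminal. It therefore contains no end of a terminal that is separated by the final clusters. So it separates no demand pair and no pair of $J$. Each path making up $B_J$ crosses it an even number of times, and hence it is not a leaf.

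Thus the forest has at most $\dim I+1$ inactive leaves. If it has an edge, the sum of $\deg-2$ over its non-isolated vertices is at most $-2$. So the degrees of the active clusters add up to at most $2a+\dim I-1$. This is at most $2a$ if $\dim I\le1$, and at most $3a$ if $\dim I=2$. Integrating over time bounds the last sum above by $2D$ or $3D$, respectively. □

### 2.4 Cographic pieces

Let $X$ have type 2, and put $L=\langle T_X\rangle+I$. Write $\mathrm{dist}(v)$ for the minimum weight of a subset of $E_X$ with sum $v$. For $B\subseteq E_X$, write $\mathrm{dist}_B(v)$ for the same quantity when the elements of $B$ have weight zero.

Build a graph $H$ by replacing each edge of the piece's graph with a path. The path has one edge for each element with that vector, and one further *marked* edge if the vector belongs to $T_X\cup I$. Place the three elements of each virtual triangle next to its vertex, which we call its *center*. This is possible because the centers are distinct and there are no loops.

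A set of edges of $H$ has sum zero exactly when it is a cut. The marked edges span $L$.

**Lemma 2.8.** *For every $F\subseteq E_X$ there are vectors $u_1,\dots,u_p$ that span $\langle F\rangle\cap L$, add up to zero, and satisfy $\sum_j\mathrm{dist}(u_j)\le2\hat w(F)$.*

*Proof:* If $F$ contains two elements of a virtual triangle, add the third. This changes neither the span nor the relaxed cost.

Delete $F$ and all marked edges from $H$, and let $A_1,\dots,A_p$ be the components. Let $u_j$ be the sum of the marked edges in $\delta(A_j)$. It equals the sum of $F\cap\delta(A_j)$, so $u_j\in\langle F\rangle\cap L$. Every edge lies in zero or two of the cuts $\delta(A_j)$, so $\sum_ju_j=0$.

Any $v\in\langle F\rangle\cap L$ is the sum of a subset of $F$ and also the sum of a set of marked edges. These two sets together form a cut $\delta(S)$, where $S$ is a union of components. Hence $v=\sum_{A_j\subseteq S}u_j$.

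Finally, $\mathrm{dist}(u_j)\le w(F\cap\delta(A_j))$, which charges each element at most twice. The center of a virtual triangle contained in $F$ is a component by itself, with $u_j=0$, and needs no charge. So the elements of such a triangle are charged only once. □

Define a *greedy sequence* $v_1,\dots,v_m$, where $m=\dim L-\dim I$, by letting $v_j$ minimize $\mathrm{dist}$ over
$$L\setminus\big(I+\langle v_1,\dots,v_{j-1}\rangle\big).$$
The values $\lambda_j=\mathrm{dist}(v_j)$ are nondecreasing.

**Lemma 2.9.** *A greedy sequence, and the values $\mathrm{dist}_B(i)$ for $i\in R_X$, can be computed in polynomial time, along with sets that attain them.*

*Proof:* Write the excluded subspace as the common kernel of at most $\dim L$ linear functionals on $L$. It suffices to minimize $\mathrm{dist}(v)$ subject to $\varphi(v)=1$ for each such functional $\varphi$.

Let $Q$ be the set of marked edges on which $\varphi$ is one, and give all marked edges weight zero. We need a minimum weight cut $\delta(S)$ that contains an odd number of edges of $Q$. This holds exactly when $S$ contains an odd number of the odd-degree vertices of $Q$. That is the minimum odd cut problem, solved by Padberg and Rao [15].

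For $\mathrm{dist}_B(i)$, build $H$ with only $i$ marked and find a minimum cut between the ends of the marked edge. □

**Lemma 2.10.** *Lemma 2.4 holds for pieces of type 2.*

*Proof:* Let $B$ be the union of cheapest sets with sums $v_1,\dots,v_m$. Put
$$b=\sum_j\lambda_j,\qquad \lambda=\lambda_m,\qquad D=\frac{b+\lambda}{2},\qquad W=\langle v_1,\dots,v_m\rangle,$$
with $\lambda=0$ if $m=0$. Then $w(B)\le b$ and $\lambda\le D$. Also $L=W\oplus I$. Let $\pi:L\to I$ be the projection with kernel $W$.

For $i\in I$, set $d_0(i)=\max\{0,\mathrm{dist}_B(i)-\lambda\}$. If $\dim I\le1$, let $d=d_0$. If $I=\{0,i,i',i''\}$, let
$$d(i)=\min\{d_0(i),\ d_0(i')+d_0(i'')\},$$
and similarly for $i'$ and $i''$. This is a price function.

*Proof of (S1).* Suppose $T_X\subseteq\langle F\rangle+I$, and take $u_1,\dots,u_p$ from Lemma 2.8. Together with $I$, they span $L$. We split each value $\mathrm{dist}(u_j)$ at $\lambda$ and bound the two parts separately.

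For $0\le s<\lambda$, let $L_s=I+\langle v_j:\lambda_j\le s\rangle$. Its codimension in $L$ is $n_s=|\{j:\lambda_j>s\}|\ge1$. By the greedy choice, every vector of $L\setminus L_s$ has distance greater than $s$.

The images of the $u_j$ span $L/L_s$ and add up to zero, so at least $n_s+1$ of them are nonzero. Therefore
$$\sum_j\min\{\mathrm{dist}(u_j),\lambda\}\ \ge\ \int_0^\lambda(n_s+1)\,ds\ =\ b+\lambda\ =\ 2D.\tag{1}$$

Since $W\subseteq\langle B\rangle$, we have $\mathrm{dist}_B(\pi u_j)\le\mathrm{dist}(u_j)$. Hence
$$\sum_j\max\{0,\mathrm{dist}(u_j)-\lambda\}\ \ge\ \sum_jd(\pi u_j).\tag{2}$$

The vectors $\pi u_j$ add up to zero and span
$$C=\pi(\langle F\rangle\cap L)=(\langle F\rangle+W)\cap I.$$
If $\dim C=1$, its nonzero vector occurs at least twice among them. If $\dim C=2$, then either all three nonzero vectors occur, or two of them occur at least twice each. In every case, using the triangle inequality in the last one, the right side of (2) is at least $2\hat d(C)$.

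Adding (1) and (2) and applying Lemma 2.8 gives $2\hat w(F)\ge2D+2\hat d(C)$.

*Proof of (S2).* Replace each $i\in J$ by the one or two vectors that attain $d(i)$, and keep a maximal independent subset $J_0$ of the result. Then $J_0$ spans $J$, has at most $\dim I$ members, and satisfies $\sum_{i\in J_0}d_0(i)\le\sum_{i\in J}d(i)$.

Let $B_J$ consist of $B$ and, for each $i\in J_0$, a set attaining $\mathrm{dist}_B(i)\le d_0(i)+\lambda$. Then
$$w(B_J)\le b+\lambda\dim I+\sum_{i\in J}d(i).$$
The first two terms add up to at most $2D$ if $\dim I\le1$, and to $2D+\lambda\le3D$ if $\dim I=2$. □

**Proof of Lemma 2.4:** Only pieces of type 3 remain. Such a piece has no virtual triangles and at most ten distinct vectors. By enumeration, find a minimum weight $B\subseteq E_X$ with $T_X\subseteq\langle B\rangle+I$. Let
$$D=w(B),\qquad W=\langle B\rangle,\qquad d(i)=\max\{0,\mathrm{dist}_B(i)-D\}.$$
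A set $F$ as in (S1) has weight at least $D$. It also has weight at least $\mathrm{dist}_B(i)$ whenever $i\in\langle F\rangle+W$. Since $\dim I\le 1$, this proves (S1).

For (S2) with $\rho=2$, take $B$, and if $J=\{i\}$ add a set attaining $\mathrm{dist}_B(i)\le D+d(i)$. □

## 3 Constant factor approximation for perturbed pieces

We now prove Theorem 1.2. The matrix with columns $R_X$ is given as $A+P$, where $P$ has rank at most $r$ and $A$ represents the graphic or cographic matroid of a given graph. The oracle receives weights on $R_X$ and a target in $R_X$, and returns a cheapest subset that spans the target.

Scale the weights to integers, and put
$$\alpha=4k+10r+4,\qquad \rho=k(\alpha+1).$$
As before, add an element for each vector of each piece, now with weight $\rho\,w(E)+1$.

### 3.1 Relaxed cost

We use Algorithm 1 with a more generous discount. A price function is now any nonnegative integer function on $I$ with $d(0)=0$, and
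$$\hat d(C)=\max_{i\in C}d(i).$$
The new elements created for one interface form a *group*. In $\hat w(F)$, a group contributes $\hat d(C)$, where $C$ is the span of its elements in $F$. With these definitions, Lemma 2.5 and its proof are unchanged.

### 3.2 Algorithm and analysis

**Lemma 3.1.** *With the oracle, a $\rho$-summary of a leaf can be computed in polynomial time.*

The *deficiency* of $F\subseteq E_X$ is $\operatorname{rank}(F\cup T_X)-\operatorname{rank}(F)$. Its *base deficiency* is the same quantity computed from the columns of $A$. The two differ by at most $2r$, since each rank changes by at most $r$.

**Lemma 3.2.** *For $q\ge1$, one can find in polynomial time a set $B\subseteq E_X$ of base deficiency at most $4q$ such that $w(B)\le4w(F)$ for every $F\subseteq E_X$ of base deficiency at most $q$.*

*Proof:* We work with $A$, take the interface to be $\{0\}$, and apply no discounts.

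Suppose $A$ is cographic. Let $B$ be the union of cheapest sets for the first $m-q$ vectors of a greedy sequence, with $B=\emptyset$ if $m\le q$. Its base deficiency is at most $q$.

The vectors that Lemma 2.8 gives for $F$ span a subspace of codimension at most $q$ in $L$. So for each $s$, at least $n_s-q$ of them have distance greater than $s$. Integrating over $s$ gives $2w(F)\ge\lambda_1+\dots+\lambda_{m-q}\ge w(B)$.

Suppose $A$ is graphic. Grow clusters as in Lemma 2.7, with no boundary vertices, but stop as soon as at most $4q$ are active. A terminal inside one final cluster gives a demand pair. In each final active cluster, choose a representative among the ends of the terminals it separates, and pair it with every other such end in that cluster.

Let $B$ be the union of the paths in $K$ that join demand pairs. After contracting $B$, every terminal that is not a loop joins two representatives. So the base deficiency of $B$ is at most $4q$. No inactive cluster separates a demand pair, so the degree count gives $w(B)\le2\sum_Sy_S$.

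After contracting $F$, the terminals form a graph of rank at most $q$. At most $2q$ of its vertices are ends of terminals that are not loops. An active cluster not crossed by $F$ contains one of these vertices. Thus, at every moment of the growth, $F$ crosses at least half of the active clusters. Hence $w(F)\ge\frac12\sum_Sy_S$. □

**Proof of Lemma 3.1:** Let $\mu$ be the minimum weight of a set $F\subseteq E_X$ with $T_X\subseteq\langle F\rangle+I$. Such a set has base deficiency at most $q=k+2r$. Lemma 3.2 gives a set $B$ of weight at most $4\mu$ and deficiency at most $4q+2r$.

While some terminal lies outside $\langle B\rangle+I$, add to $B$ a cheapest set that spans it modulo $I$. The oracle finds this set when the interface vectors are given weight zero. Each step costs at most $\mu$, and there are at most $4q+2r$ steps. At the end, $w(B)\le\alpha\mu$. Put
$$W=\langle B\rangle,\qquad D=\Big\lceil\frac{w(B)}{k\alpha}\Big\rceil,\qquad d(i)=\max\{0,\mathrm{dist}_B(i)-D\}.$$

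Let $F$ be as in (S1). Keeping only a basis of its elements in each group shows that $\mu\le k\,\hat w(F)$. Since $\hat w(F)$ is an integer, $\hat w(F)\ge D$.

Next let $i\in(\langle F\rangle+W)\cap I$. Write $i$ as a sum of elements of $F$ plus a vector of $W$. Replace the summands from each group by the single element equal to their sum, or by nothing if that sum is zero. This shows that $\mathrm{dist}_B(i)\le\hat w(F)$. Hence $\hat w(F)\ge D+d(i)$ for every such $i$, which is (S1).

For (S2), add to $B$ a set attaining $\mathrm{dist}_B(i)$ for each $i\in J$. The weight is at most $k\alpha D+kD+\sum_{i\in J}d(i)$. □

**Proof of Theorem 1.2:** Part (a) follows from Lemmas 3.1 and 2.5 by the induction used for Theorem 1.1.

For part (b), first check whether the elements of weight zero are feasible. If not, guess the largest weight $M$ in an optimal solution and delete all heavier elements. Replace each remaining weight by $\lceil |E|\,w(e)/M\rceil$. This loses a factor of at most two. All weights and prices in the algorithm are then polynomially bounded integers.

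It remains to implement the oracle. For a cographic piece it is a minimum cut computation. For a perturbed graphic piece we reduce to matching, as Geelen and Kapadia [11] do for girth.

Write $P=UQ$, where $Q$ has $r$ rows. We want a cheapest binary $y$ with $(A+P)y=v$. Try all $2^r$ values $x$ of $Qy$. The condition $Ay=v+Ux$, if it is solvable, prescribes the parity of the degree of $y$ at each vertex.

Replace each vertex by a clique on its half-edges, adding one extra vertex if its degree and its prescribed parity differ modulo two. Join the two halves of each original edge. The edge sets with the prescribed parities are exactly the sets of original edges used by perfect matchings.

Give clique edges value zero, and give an original edge $e$ the value $w(e)+\sum_{j=1}^rQ_{je}N^j$. Here $N$ exceeds both the total weight and the number of edges. The value of a matching determines both the weight of $y$ and the vector $Qy$.

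All values are polynomially bounded. So a perfect matching of any prescribed value can be found, if one exists, in randomized polynomial time [14]. We try all values and keep the best. □

**Remark 3.3.** For perturbed cographic pieces, the one-terminal problem is already NP-hard. Append to a cographic matrix the sum of its columns as the terminal. The result is a rank-one perturbation of a cographic matrix. A set spans the terminal exactly when deleting it makes the graph bipartite.

**Concluding remarks:** We do not obtain ratio 2 for all regular instances. Our analysis exceeds 2 only when a leaf must supply both dimensions of its interface, and it is natural to ask whether this loss can be avoided. It would also be interesting to find a polynomial-size LP with constant integrality gap for regular instances, extending the one in [4] for cographic instances. Our results do not address whether Subset Feedback Vertex Set has a 2-approximation.

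## A Further Details on the Decomposition

We use Seymour's theorem [16] and its algorithmic version [17], with 1-, 2- and 3-sums stated in terms of vectors.

**Theorem A.1.** *Let $R$ be a set of nonzero binary vectors that forms a regular matroid. In polynomial time one can find one of the following:*

- *a graph showing that $R$ is graphic or cographic;*
- *an isomorphism with the ten-element matroid $R_{10}$;*
- *a partition $R=R_1\cup R_2$ such that $I=\langle R_1\rangle\cap\langle R_2\rangle$ has dimension $j\le2$, both parts have at least $2^j$ vectors, and both sets $R_h\cup(I\setminus\{0\})$ are regular.*

We first describe how to *split* a node. Suppose $R_X=R_1\cup R_2$, and all interfaces at $X$ have dimension at most two. Let $I=\langle R_1\rangle\cap\langle R_2\rangle$. Replace $X$ by two adjacent nodes with pieces $R_h\cup(I\setminus\{0\})$ for $h=1,2$.

Every old interface fits into one of the new pieces. This is clear in dimension at most one. In dimension two, two of its three nonzero vectors lie in the same $R_h$, and their sum lies in $R_h$ or in $I$. Attach each old neighbor accordingly.

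The new tree edge has interface $I$. To see this, take a vector spanned on both sides and compare its two expressions. The contribution of each old branch is spanned by the rest of the tree, so it lies in that branch's interface. The vector therefore lies in both $\langle R_1\rangle$ and $\langle R_2\rangle$. The old interfaces are unchanged.

**Proof of Lemma 2.2:** Start with a single piece and split as in Theorem A.1 until every piece is graphic, cographic or $R_{10}$.

A split of $n$ vectors gives two smaller pieces of total size at most $n+6$. Regular matroids with at most seven elements are graphic and need no split. By induction, at most $\max\{1,n-6\}$ pieces result. The matroid $R_{10}$ has no three vectors with sum zero, so such a piece has type 3.

Now consider a cographic piece. A loop of its graph lies in no cut, so it can be split off as a one-vector piece with interface $\{0\}$. We may also make the graph connected by identifying one vertex from each component. Since the vectors are distinct and nonzero, every nonempty cut has at least three edges.

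The nonzero vectors of a two-dimensional interface $I$ form a cut $\delta(S)$ with three edges, and both of its sides are connected. If both sides have at least two vertices, split the piece. Let $R_1$ be the edges with an end in $S$, and $R_2$ the edges with an end outside $S$.

Both parts are cographic, with loopless graphs obtained by contracting the opposite side. Their spans meet exactly in $I$. Indeed, if $Q_1\subseteq R_1$ and $Q_2\subseteq R_2\setminus R_1$ have equal sums, then $Q_1\cup Q_2$ is a cut $\delta(S')$. The cut $\delta(S\cap S')$ agrees with $Q_1$ outside $\delta(S)$, so the sum of $Q_1$ lies in $I$.

Such a split turns a graph with $n$ vertices into two graphs with at least three vertices each and $n+2$ in total. So after polynomially many splits, each two-dimensional interface at a cographic piece is given by $\delta(v)$ for a single vertex $v$.

Finally, suppose several tree edges at a cographic piece have the same two-dimensional interface $I$. Insert a new neighbor with the graphic piece $I\setminus\{0\}$, and attach those edges to it instead. Every remaining cographic piece now has type 2. □
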